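# Goodness-of-fit Tests Chosen After Seeing the Fitted Values: A Sharp Leverage Condition for Linear Regression with Non-normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Checks of a linear regression model usually depend on the fit. With normal errors this is harmless, because residuals and fitted values are independent. We determine how far this remains true without normality. Let the errors be i.i.d., with a bounded density that decays exponentially, and let their cumulants of orders $3,\dots,k$ vanish, which is no restriction when $k=2$. Let $h_1,\dots,h_n$ be the leverages of a fixed design. We show that if $\sum_i h_i^k\to0$, then conditioning on all fitted values leaves the distribution of every linear function of the residuals asymptotically unchanged, uniformly over these functions. As a consequence, the permutation test based on cumulative residuals, with the ordering held fixed across permutations, has asymptotically correct conditional size for every ordering computed from the fit that gives a non-degenerate process. The ordering rule need not be smooth and the coefficients are unrestricted. The leverage condition is also necessary for this asymptotic independence when the cumulant of order $k+1$ is non-zero, the leverages are bounded away from one and the design has no near replicates. For such designs with comparable leverages, the critical number of covariates is $n^{1/2}$ for skewed errors and $n^{2/3}$ for symmetric errors with non-zero excess kurtosis.

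## 1 Introduction

A fitted linear model is commonly checked by looking for a pattern in its residuals. We consider the model

$$Y=X\theta+\epsilon, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p<n$ containing an intercept, and the errors $\epsilon_i$ are independent and identically distributed (i.i.d.) with mean zero and variance $\sigma^2>0$. Let $\hat Y$ and $e$ be the least-squares fitted values and residuals. Given ordering values $o=(o_1,\dots,o_n)$, the pattern is summarized by the process

$$W(t)=\frac1{\sqrt{n\hat\sigma^2}}\sum_{i=1}^n e_i\,I(o_i\le t),\qquad \hat\sigma^2=\frac{\|e\|^2}{n-p}. \tag{2}$$

Large values of $|W|$ are evidence against the hypothesis $H_0$ that (1) holds.

Blagus, Peterlin and Stare (2019) proposed to calibrate $W$ by permuting residuals. They take $o=\hat Y$ to check the full model, and $o_i=\sum_{j\in J}x_{ij}\hat\theta_j$ to check a set $J$ of covariates. Both orderings are computed from the fit. In practice $J$ may also be chosen after looking at the coefficients, and then the ordering is a discontinuous and possibly very complicated function of $\hat Y$.

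With normal errors none of this matters, since $e$ is independent of $\hat Y$ and the ordering can be treated as fixed. But permutations are of interest mainly when the errors are not normal, and then independence fails, already in the model with only an intercept (Geary, 1936). We ask when a check chosen from the fitted values can nevertheless be treated as if it had been chosen in advance.

The answer depends on the leverages $h_i$ and on the order $k+1\ge3$ of the first cumulant at which the error distribution departs from the normal. For errors with a bounded, exponentially decaying density we prove the following.

1. If $\sum_i h_i^k\to0$, all linear functions of $e$ are asymptotically independent of $\hat Y$, in a uniform sense (Theorem 1).
2. Under the same condition, the permutation test that keeps the ordering fixed has asymptotically correct size given $\hat Y$. This holds simultaneously for all orderings that give a non-degenerate process (Theorem 2). Choosing the ordering from the fit also costs no local power (Proposition 1).
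3. For designs without near replicates and with leverages bounded away from one, the condition in the first statement is necessary. When $\sum_i h_i^k\to\infty$ in such a design, a classical diagnostic can reject the true model with probability tending to one (Theorem 3).

### 1.1 Existing approaches

The exact theory is confined to normal errors. Tukey's (1949) test for non-additivity and Ramsey's (1969) RESET add powers of the fitted values as regressors. Scheffé (1959) and Milliken and Graybill (1970) showed that the $F$ test remains exact for added regressors that are functions of the fit. The closest recent work is that of Peterlin (2026), who calibrates cumulative residual processes exactly by rotations, for any ordering determined by the fit, in linear mixed models with Gaussian observation errors. Theorems 1 and 2 are non-normal counterparts of these results for model (1).

For non-normal errors, the results known to us treat one specified ordering. They include those of Su and Wei (1991), Lin, Wei and Ying (2002), Stute and Zhu (2002) and Blagus et al. (2019), all for fixed $p$. The usual argument replaces $\hat\theta$ by $\theta$ inside the indicator in (2). This needs continuity conditions, which fail, for example, when all slopes are zero.

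For growing $p$, Tan and Zhu (2019) treat an ordering by an estimated index when $p^5/n\to0$. Hu, Li and Xia (2026) treat a different residual process when $p^3\log n/n\to0$. These two papers allow nonlinear models and heavier tails than we do. Xia et al. (2026) study the robustness of the $F$ test for a hypothesis fixed in advance.

Our proof starts from exponential tilting (Daniels, 1954; Barndorff-Nielsen and Cox, 1979), as do classical conditional limit theorems with a fixed number of conditioning statistics (Holst, 1981). Saddlepoint approximations in growing dimension were studied by Tang and Reid (2021). To bound a $p$-dimensional Fourier integral we use the Brascamp–Lieb inequality. This device is due to Ball (1989) and was applied to projections of product measures by Rudelson and Vershynin (2015). The observation added here is that, when $\sum_i h_i^k\to0$, this upper bound is asymptotically an equality. It therefore yields a local limit theorem with vanishing relative error.

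## 2 Tests chosen from the fit and their asymptotic behaviour

We introduce the notation, the tests and the assumptions, and then state the results. The proofs are given in the Supplementary material at the end of the paper.

### 2.1 Notation

Let $P=X(X^TX)^{-1}X^T$, $M=I-P$ and $h_i=P_{ii}$, so that $\hat Y=PY$ and $e=MY$. Put

$$\delta=P\epsilon=\hat Y-E\hat Y,\qquad h_{\max}=\max_i h_i,\qquad \Lambda=\sum_{i=1}^n h_i^k .$$

The design, $p$ and $\theta$ may change with $n$, while the error distribution is fixed. Its cumulants are $\kappa_j$. We write $\|\cdot\|_q$ for the $\ell^q$ norm and $\|\cdot\|$ for $\|\cdot\|_2$. Scalar functions act on vectors coordinatewise.

Let $d$ be the bounded Lipschitz distance between distributions, that is, the largest difference of expectations over 1-Lipschitz functions bounded by one. The dependence between the fit and linear functions of the residuals is measured by

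$$D_n=\sup_{\|a\|\le1} d\{\mathcal L(a^Te\mid \hat Y),\ \mathcal L(a^Te)\}.$$

The supremum is taken for each value of $\hat Y$. It therefore covers every choice of $a$ made after seeing $\hat Y$.

### 2.2 The goodness-of-fit tests

Let $F_o$ be the empirical distribution function of $o_1,\dots,o_n$. We use the Kolmogorov–Smirnov and Cramér–von Mises statistics

$$T_S=\sup_t|W(t)|,\qquad T_C=\int W(t)^2F_o(dt).$$

Draw independent uniform permutation matrices $\Pi_1,\dots,\Pi_K$ and refit the model to $\hat Y+\Pi_je$. This gives residuals $M\Pi_je$. Insert them and their variance estimate $\hat\sigma_j^2$ into (2), keeping the same $o$, and call the resulting statistic $T^j$. The test rejects at level $\alpha\in(0,1)$ if

$$\frac{1+\sum_{j=1}^K I(T^j\ge T)}{K+1}\le\alpha .$$

This is the variant mentioned in Remark 3 of Blagus et al. (2019). Their main proposal recomputes the ordering after each permutation, and our theorems do not cover it.

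Some orderings give a degenerate process, for instance a binary covariate that is already in the model. With $\mathbf 1_t=(I(o_i\le t))_{i\le n}$, we measure non-degeneracy by

$$v(o)=\frac1n\int\|M\mathbf 1_t\|^2F_o(dt).$$

This quantity can be computed from $X$ and $o$.

### 2.3 Assumptions

Fix an integer $k\ge2$.

- **(A1)** The errors are i.i.d. with mean zero and a density satisfying $f(y)\le Ae^{-b|y|}$ for some $A,b>0$.
- **(A2)** $\kappa_j=0$ for $3\le j\le k$.

Assumption (A2) is empty for $k=2$, and it holds with $k=3$ for symmetric errors. Assumption (A1) allows discontinuous densities. It covers uniform, Laplace and logistic errors, and centered gamma errors with shape at least one.

The next assumption is used only to prove necessity.

- **(A3)** There is a fixed $\gamma<1$ such that $h_i\le\gamma$ and $|P_{il}|\le\gamma h_i$ for all $i\ne l$.

This is what we mean by a design with leverages bounded away from one and no near replicates. Replicated rows have $P_{il}=h_i$.

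For i.i.d. non-degenerate Gaussian covariates, $P-\mathbf 1\mathbf 1^T/n$ is a uniformly random projection of rank $p-1$ orthogonal to $\mathbf 1$. Its quadratic forms are scaled beta variables. If $p/\log n\to\infty$, their concentration gives $P_{il}=(p/n)I(i=l)+O_P(\sqrt{p\log n}/n)$ uniformly in $i,l$. So (A3) holds with probability tending to one if also $\limsup p/n<1$.

### 2.4 The residuals given the fitted values

The main result is a bound that holds for every $n$ and every design. Put

$$r=\Lambda^{1/(2k)}+\|\delta\|_{2k}.$$

**Theorem 1.** *Assume (A1) and (A2). There are constants $c_0,C>0$, depending only on $f$ and $k$, such that almost surely on the event $\{r\le c_0\}$,*

$$\sup_{\|a\|\le c_0}\Big|\log E\big(\exp(a^Te)\mid\hat Y\big)-\log E\exp(a^Te)\Big|\le Cr. \tag{3}$$

*Moreover $E\,r\le C\Lambda^{1/(2k)}$. If $\Lambda\to0$, then $D_n\to0$ in probability. These statements also hold if $X\theta$ in (1) is replaced by any deterministic mean vector.*

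**Remark 1.** The condition $\Lambda\to0$ has a heuristic explanation. Take $\sigma=1$. Given $\hat Y$, the error $\epsilon_i$ is approximately exponentially tilted by $\delta_i$. This moves its mean to about $\delta_i+\kappa_{k+1}\delta_i^k/k!$. The matrix $M$ removes the first term, and the second has squared length of order $\sum_i h_i^k$.

**Remark 2.** Some smoothness of the error distribution is needed even when $p=2$. Let $\epsilon_i=\pm1$, and let the values of the single covariate be linearly independent over the rationals. Then $X^T\epsilon$ determines $\epsilon$. Hence $e$ is a function of $\hat Y$, however small the leverages are.

### 2.5 The tests under the null hypothesis

For $o\in\mathbb R^n$, let $R(o)$ be the conditional probability, given $\hat Y$, that the test of Section 2.2 with ordering $o$ rejects.

**Theorem 2.** *Assume $H_0$, (A1), (A2), $\Lambda\to0$ and $K\to\infty$. For either statistic and every $v_0>0$,*

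$$\sup_{o:\,v(o)\ge v_0}|R(o)-\alpha|\to0\quad\text{in probability}.$$

*Hence the size tends to $\alpha$ for every measurable rule $o=o(\hat Y)$ with $\Pr\{v(o)\ge v_0\}\to1$.*

**Remark 3.** The rule may depend on $X$ and $n$ in any way. It may order by the fitted values, by the part of the predictor belonging to the largest coefficients, or by a lasso or forward selection fit with fixed tuning. No condition is placed on $\theta$.

**Remark 4.** If $o$ has no ties, then $n^2v(o)$ is at least the $(p+1)$th largest eigenvalue of the matrix $(\min(i,l))_{i,l\le n}$. That eigenvalue equals $[4\sin^2\{(2p+1)\pi/(4n+2)\}]^{-1}$, so $v(o)\ge4/\{\pi^2(2p+1)^2\}$. Non-degeneracy is thus automatic for bounded $p$.

It also holds for $o=\hat Y$ with Gaussian covariates and $2\le p=o(n)$. Given $X\theta$, $\epsilon$ and $\delta$, the column space of $X$ is then the span of $\mathbf 1,X\theta,\delta$ plus a uniformly random subspace of the orthogonal complement of $\mathbf 1,X\theta,\delta,\epsilon$. The random part changes $v(o)$ by $O_P(p/n)$.

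**Remark 5.** For a rule as in Theorem 2, the probability of passing the check given $\hat Y$ tends to $1-\alpha$. The distribution of $\hat\theta$ given that the check was passed therefore approaches its unconditional distribution in total variation.

**Remark 6.** Step 2 in Section S3 also covers the $F$ test for a fixed number $q$ of added regressors computed from $\hat Y$, as in Tukey's test and RESET. Suppose that, after projection by $M$, these regressors have rank $q$ and their largest leverage tends to zero. Under the assumptions of Theorem 2, $qF$ then converges conditionally to $\chi^2_q$.

### 2.6 The tests under local alternatives

Let $Y=X\theta+\Delta+\epsilon$, where $\Delta$ is deterministic and $\|\Delta\|=O(1)$. This allows departures of order $n^{-1/2}$ in each observation. Let $G_o$ be the centered Gaussian process with covariance $\mathbf 1_s^TM\mathbf 1_t/n$, and put $d_o(t)=\mathbf 1_t^TM\Delta/(\sigma\sqrt n)$. Let $\beta(o)$ be the probability that the statistic of $G_o+d_o$ exceeds the $1-\alpha$ quantile of the statistic of $G_o$.

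**Proposition 1.** *Assume (A1), (A2), $\Lambda\to0$ and $K\to\infty$. Under these alternatives, for either statistic and every $v_0>0$, $\sup_{o:\,v(o)\ge v_0}|R(o)-\beta(o)|\to0$ in probability.*

Thus the conditional power is that of a test with normal errors and known variance whose ordering was fixed in advance.

### 2.7 Sharpness of the leverage condition

**Theorem 3.** *Assume $H_0$, (A1), (A2), (A3) and $\kappa_{k+1}\ne0$.*

*(a) $D_n\to0$ in probability if and only if $\Lambda\to0$.*

*(b) If $\Lambda\to\infty$ and $\theta=0$, the $F$ test for the added regressor $\hat Y^k$ rejects with probability tending to one.*

*(c) Suppose that $\theta=0$, $h_{\max}=O(p/n)$, $p=o(n)$, $K\to\infty$ and $p/(n^{1-1/k}\log^2n)\to\infty$. Then the permutation test based on $T_S$ with $o=\hat Y$ rejects with probability tending to one.*

**Remark 7.** If $h_{\max}=O(p/n)$, then $\Lambda$ is of exact order $p^k/n^{k-1}$, and the condition in (a) reads $p=o(n^{1-1/k})$. Part (c) shows that this exponent cannot be improved in Theorem 2, even for the ordinary ordering by fitted values. Every non-normal distribution satisfying (A1) has such a threshold for exactly one $k$.

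## 3 Discussion

With normal errors, a check of a linear model may be chosen freely after seeing the fit. For errors satisfying (A1) and (A2), we have shown that the same holds asymptotically for non-degenerate cumulative residual tests when $\sum_i h_i^k\to0$. Under (A3), this condition is exactly what is needed for all linear functions of the residuals to be asymptotically independent of the fit.

The results have several limitations. The errors must be identically distributed, with a bounded and exponentially decaying density. The rule that selects the check may use the fitted values but not the residuals, and so not $\hat\sigma$. The threshold is a worst case over rules and coefficients, and a particular rule may tolerate more covariates when the signal is strong. Necessity is not claimed for replicated designs. In a one-way layout, for example, $E(e\mid\hat Y)=0$ by symmetry for any number of groups. Finally, the statements about size are asymptotic, and we report no simulations.

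## Supplementary material: proofs

By rescaling we take $\sigma=1$. The letter $C$ denotes constants depending only on $f$ and $k$, and in Sections S3 and S4 also on the constants in the hypotheses. Let $U$ be an $n\times p$ matrix whose columns are an orthonormal basis of the column space of $X$. Its rows $u_i$ satisfy $\|u_i\|^2=h_i\ge1/n$ and $\sum_iu_iu_i^T=I_p$. Conditioning on $\hat Y$ is the same as conditioning on $U^T\epsilon$.

### S1 A local limit theorem

Put $\Psi(z)=\log E\exp(z\epsilon_1)$ and $\rho(z)=\Psi(z)-z^2/2$. By (A1) and (A2) there is $0<\tau<b/2$ such that $\rho$ is analytic on the complex disc $|z|\le2\tau$, where

$$|\rho^{(j)}(z)|\le C|z|^{k+1-j},\qquad j=0,1,2,3. \tag{4}$$

For real $|x|\le\tau$ define the tilted density $f_x(y)=\exp\{xy-\Psi(x)\}f(y)$, which has mean $\Psi'(x)$. Let $\varphi_x$ be its characteristic function after centering. For real $|z|\le\tau$,

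$$\varphi_x(z)=\exp\{-z^2/2+L_x(z)\},\qquad L_x(z)=\rho(x+\mathrm iz)-\rho(x)-\mathrm iz\rho'(x).$$

Extend $L_x$ continuously to the real line by making it constant on $z\ge\tau$ and on $z\le-\tau$. By (4),

$$\begin{aligned}|L_x(z)|&\le Cz^2(|x|+|z|)^{k-1},\\ |\partial_zL_x(z)|&\le C|z|(|x|+|z|)^{k-1},\\ |\partial_xL_x(z)|&\le Cz^2(|x|+|z|)^{k-2}.\end{aligned} \tag{5}$$

We choose $\tau$ so small that also $|L_x(z)|\le z^2/8$.

The densities $f_x$ are uniformly bounded and form a compact subset of $L^1$. Plancherel's theorem and the Riemann–Lebesgue lemma therefore give a number $q_0<1$ such that, for all $|x|\le\tau$,

$$\int|\varphi_x|^2\le C,\qquad \sup_{|z|\ge\tau}|\varphi_x(z)|\le q_0. \tag{6}$$

For a standard normal variable $N$ put $w(x,h)=EL_x(\sqrt hN)$. This is real, because $L_x(-z)$ is the conjugate of $L_x(z)$. By (5),

$$|\partial_xw(x,h)|\le Ch(x^2+h)^{(k-2)/2}. \tag{7}$$

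For a vector $x$ with $\|x\|_\infty\le\tau$, define

$$V(x)=\sum_ih_i(x_i^2+h_i)^{k-1},\qquad \omega(x)=\sum_iw(x_i,h_i).$$

Note that $V(x)\ge\Lambda$.

**Lemma 1.** *There is $c_1>0$, depending only on $f$ and $k$, with the following property. Let $V(x)\le c_1$, and let $\xi_1,\dots,\xi_n$ be independent with densities $f_{x_i}$. Then $U^T\xi$ has a continuous density $g_x$, and at its mean $U^T\Psi'(x)$,*

$$\Big|\log g_x\{U^T\Psi'(x)\}+\frac p2\log(2\pi)-\omega(x)\Big|\le C\sqrt{V(x)}.$$

*Proof.* Write $V=V(x)$, and take $c_1\le2^{-k}$, so that $h_i\le1/2$. Let $t$ be standard normal in $\mathbb R^p$ and put

$$H(t)=\exp\{\|t\|^2/2-\omega(x)\}\prod_i\varphi_{x_i}(u_i^Tt).$$

If $E|H|<\infty$, Fourier inversion gives a continuous density whose value at the mean is $(2\pi)^{-p/2}\exp\{\omega(x)\}\,EH$. It therefore suffices to prove $E|H-1|\le C\sqrt V$.

*Upper bound for the total mass.* We use the geometric Brascamp–Lieb inequality (Brascamp and Lieb, 1976; Ball, 1989). It states that if unit vectors $v_i$ and weights $h_i>0$ satisfy $\sum_ih_iv_iv_i^T=I_p$, then for non-negative measurable $\psi_i$,

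$$\int_{\mathbb R^p}\prod_i\psi_i(v_i^Tt)^{h_i}\,dt\le\prod_i\Big(\int_{\mathbb R}\psi_i\Big)^{h_i}.$$

Take $v_i=u_i/\sqrt{h_i}$ and $\psi_i(s)=|\varphi_{x_i}(\sqrt{h_i}s)|^{1/h_i}$.

By (6), the region $\sqrt{h_i}|s|>\tau$ contributes at most $Ch_i^{-1/2}q_0^{1/h_i-2}\le Ch_i^{k-1}$ to $\int\psi_i$. The remaining region contributes at most $\sqrt{2\pi}\,E\exp(B_i)$, where $B_i=h_i^{-1}\operatorname{Re}L_{x_i}(\sqrt{h_i}N)$.

We have $|B_i|\le N^2/8$ and $|B_i|\le CN^2(|x_i|+\sqrt{h_i}|N|)^{k-1}$. Since $\exp(B)\le1+B+B^2\exp|B|$, it follows that

$$\frac1{\sqrt{2\pi}}\int\psi_i\le1+\frac{w(x_i,h_i)}{h_i}+C(x_i^2+h_i)^{k-1}.$$

Using $1+z\le\exp(z)$ and $\sum_ih_i=p$, we obtain

$$E|H|\le\exp(CV). \tag{8}$$

*Approximation on a typical set.* Put $Q(t)=\sum_iL_{x_i}(u_i^Tt)-\omega(x)$, so that $EQ=0$. The Gaussian Poincaré inequality, the bound $\|U^Tz\|\le\|z\|$ and (5) give

$$E|Q|^2\le E\|\nabla Q\|^2\le\sum_iE|L'_{x_i}(\sqrt{h_i}N)|^2\le CV.$$

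Let $\mathcal E$ be the event that $|Q|\le1$ and $\max_i|u_i^Tt|\le\tau$. Markov's inequality gives $\Pr(\mathcal E^c)\le CV+C\Lambda\le CV$.

On $\mathcal E$ we have $H=\exp(Q)$, because $\sum_i(u_i^Tt)^2=\|t\|^2$. Hence

$$E\{|H-1|;\mathcal E\}\le C\sqrt V,\qquad E\{|H|;\mathcal E\}\ge1-C\sqrt V.$$

Subtracting the last bound from (8) gives $E\{|H|;\mathcal E^c\}\le C\sqrt V$. Therefore $E|H-1|\le C\sqrt V$. ∎

### S2 Proof of Theorem 1

A deterministic mean vector adds the same constant to both logarithms in (3). Also $a^TM\epsilon=(Ma)^T\epsilon$ and $\|Ma\|\le\|a\|$. It is therefore enough to consider $a^T\epsilon$ with $Pa=0$ and $\|a\|\le c_0$.

Fix a value $y$ of $U^T\epsilon$, put $\delta=Uy$, and suppose that $r\le c_0$. We take $c_0\le\min(1,\tau/3)$ and decrease it as needed. Note that $h_{\max}\le\Lambda^{1/k}\le r^2$.

**Step 1: the saddlepoint.** We seek $\eta$ in the column space of $X$ with $P\Psi'(a+\eta)=\delta$. Writing $\eta=\delta+\zeta$, this equation becomes

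$$\zeta=-P\rho'(a+\delta+\zeta).$$

If $\|\zeta\|\le r$, then $\|\eta\|_\infty\le\|\eta\|_{2k}\le2r$. By (4),

$$\|P\rho'(a)\|\le\sum_i\sqrt{h_i}\,|\rho'(a_i)|\le Cr\|a\|^2$$

and

$$\|\rho'(a+\eta)-\rho'(a)\|\le C\big(\|a\|\|\eta\|_\infty+\|\eta\|_{2k}^k\big).$$

The sum of these bounds is at most $Cc_0r$, which is at most $r$ for small $c_0$. Brouwer's theorem gives a solution $\eta^a$ with $\|\eta^a-\delta\|\le r$.

Put $x^a=a+\eta^a$. Then $\|x^a\|_\infty\le\tau$, and Hölder's inequality gives

$$V(x^a)\le C\big(h_{\max}\|a\|^2+\Lambda^{1/k}\|\eta^a\|_{2k}^{2k-2}+\Lambda\big)\le Cr^2. \tag{9}$$

In the same way $V(a)\le Cr^2$. So Lemma 1 applies to $x^a$ and to $a$.

**Step 2: the conditional moment generating function.** Let $m_a$ be the density of the measure $B\mapsto E\{\exp(a^T\epsilon);U^T\epsilon\in B\}$. It is a multiple of $g_a$ and hence is continuous. Changing the tilt from $a$ to $x^a$ gives

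$$m_a(y)=\exp\{\Phi_a(\eta^a)\}\,g_{x^a}(y),\qquad \Phi_a(\eta)=\sum_i\Psi(a_i+\eta_i)-\eta^T\delta .$$

This identity holds at the particular point $y$, because both densities are continuous. By Step 1, $y$ is the mean of $g_{x^a}$.

The conditional expectation of $\exp(a^T\epsilon)$ is $m_a(y)/m_0(y)$. Lemma 1 and (9) therefore give

$$\log\frac{m_a(y)}{m_0(y)}=\Phi_a(\eta^a)-\Phi_0(\eta^0)+\omega(x^a)-\omega(x^0)+O(r). \tag{10}$$

**Step 3: the terms in (10).** We have $\|x^a-x^0\|\le3c_0$ and $h^2(x^2+h)^{k-2}\le h(x^2+h)^{k-1}$. By (7) and the Cauchy–Schwarz inequality,

$$|\omega(x^a)-\omega(x^0)|\le C\{V(x^a)+V(x^0)\}^{1/2}\le Cr.$$

The function $\Phi_a$ is convex on the column space of $X$, and $\eta^a$ is a stationary point, hence a minimizer. Consequently

$$\Phi_a(\eta^a)-\Phi_0(\eta^a)\le\Phi_a(\eta^a)-\Phi_0(\eta^0)\le\Phi_a(\eta^0)-\Phi_0(\eta^0).$$

Let $\eta$ be either $\eta^a$ or $\eta^0$. Since $a^T\eta=0$,

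$$\Phi_a(\eta)-\Phi_0(\eta)-\sum_i\Psi(a_i)=\sum_i\{\rho(a_i+\eta_i)-\rho(a_i)-\rho(\eta_i)\}.$$

By the bound on $\rho''$ in (4), the $i$th summand is at most $C(a_i^2|\eta_i|+|a_i||\eta_i|^k)$ in absolute value. The sum is therefore at most $C(\|\eta\|_\infty+\|\eta\|_{2k}^k)\le Cr$.

Thus (10) equals $\sum_i\Psi(a_i)+O(r)$, and $\sum_i\Psi(a_i)=\log E\exp(a^T\epsilon)$. This proves the bound in (3) almost surely for each $a$, and so for a countable dense set of $a$. Conditional dominated convergence, with dominating variable $\exp(\tau\|\epsilon\|_1)$, extends it to all $a$.

**Step 4: the remaining statements.** The Marcinkiewicz–Zygmund inequality gives $E\delta_i^{2k}\le Ch_i^k$. Hence $E\,r\le C\Lambda^{1/(2k)}$.

Now let $\Lambda\to0$. Consider any sequence of values of $\hat Y$ along which $r\to0$ and (3) holds, and any $a_n$ with $Pa_n=0$ and $\|a_n\|\le1$. The moment generating functions of $a_n^T\epsilon$ are uniformly bounded on $[-c_0,c_0]$. So every subsequence has a further subsequence along which the distributions converge and these functions converge on $(-c_0,c_0)$.

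By (3), the conditional moment generating functions have the same limit. The continuity theorem of Curtiss (1942) shows that the conditional distributions have the same limit too. Hence $D_n\to0$ in probability. ∎

### S3 Proof of Theorem 2 and Proposition 1

Theorem 2 is the case $\Delta=0$ of Proposition 1, so we treat both together.

**Step 1: reduction to sequences.** We have $e=\epsilon-\delta+M\Delta$, $E\|\delta\|^2=p=o(n)$ and $E\|\delta\|_4^4\le Cnh_{\max}^2=o(n)$. By the law of large numbers there are events $\mathcal B_n$, with probability tending to one, on which $\hat\sigma\to1$ uniformly and $n^{-1}\sum_ie_i^4\le C$.

There are therefore sets of values of $\hat Y$, with probability tending to one, on which (3) holds and on which $r\to0$ and $\Pr(\mathcal B_n\mid\hat Y)\to1$ uniformly. Fix any sequence of values in these sets, and any orderings $o=o^{(n)}$ with $v(o)\ge v_0$. It suffices to show that every subsequence has a further subsequence along which $R(o)-\beta(o)\to0$.

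Sort the observations by $o$, breaking ties arbitrarily. For $s=j/n$, let $J(s)$ be the indicator vector of the first $j$ observations, and interpolate linearly in $s\in[0,1]$. Put $A(s)=MJ(s)/\sqrt n$. Then

$$\mathbf 1^TA(s)=0,\qquad\|A(s)-A(s')\|^2\le|s-s'|,\qquad\|A(s)\|_\infty\le n^{-1/2}+h_{\max}^{1/2}\to0 .$$

Moreover $W(t)=A(F_o(t))^Te/\hat\sigma$. Both $T_S$ and $\sqrt{T_C}$ are seminorms $N_n$ of the function $s\mapsto A(s)^Te/\hat\sigma$, and they are bounded by the supremum norm. The first is the maximum over $\mathcal S_n=\{F_o(o_i):i\le n\}$. The second is the $L^2$ norm for the empirical distribution $\nu_n$ of the values $F_o(o_i)$.

Pass to a subsequence along which the following hold:

- $A(s)^TA(s')\to\mathcal K(s,s')$ and $A(s)^T\Delta\to\mu(s)$ uniformly;
- $\mathcal S_n$ converges in Hausdorff distance;
- $\nu_n$ converges weakly to some $\nu$.

Then $N_n$ converges to a seminorm $N_\infty$, uniformly on compact subsets of $C[0,1]$. Also $\int\mathcal K(s,s)\,\nu(ds)\ge v_0$. Let $G$ be the continuous centered Gaussian process with covariance $\mathcal K$.

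**Step 2: the observed process.** Let $a$ be a fixed finite linear combination of the vectors $A(s)$. Then $\|a\|$ converges and $\|a\|_\infty\to0$. For small real $z$, Theorem 1 gives

$$\log E\{\exp(za^T\epsilon)\mid\hat Y\}=\sum_i\Psi(za_i)+o(1)=\frac{z^2\|a\|^2}2+o(1).$$

So the conditional finite-dimensional distributions of $A(\cdot)^T\epsilon$ converge to those of $G$.

Applying Theorem 1 to $\pm c_0a/\|a\|$ gives $E\{(a^T\epsilon)^4\mid\hat Y\}\le C\|a\|^4$ for every $a$ with $Pa=0$. The increments therefore have conditional fourth moments at most $C|s-s'|^2$. Kolmogorov's criterion gives tightness in $C[0,1]$. Hence the observed statistic, $T_S$ or $\sqrt{T_C}$, converges conditionally to $N_\infty(G+\mu)$.

**Step 3: the permuted processes.** For any $a$ with $\mathbf 1^Ta=0$ and a uniform permutation $\Pi$,

$$E\{(a^T\Pi e)^4\mid Y\}\le C\|a\|^4\,n^{-1}\sum_ie_i^4. \tag{11}$$

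To see this, expand the fourth power and group the terms by their pattern of equal indices. Each mixed moment is at most $n^{-1}\sum_ie_i^4$ in absolute value, by Hölder's inequality. By inclusion–exclusion, each coefficient is a fixed linear combination of products of the sums $\sum_ia_i^j$. These sums vanish for $j=1$ and are bounded by $\|a\|^j$ for $j\ge2$.

Now take any sequence of data sets in $\mathcal B_n$. By (11) the process $A(\cdot)^T\Pi e$ is tight. Let $a$ be as in Step 2, with $\|a\|$ tending to a positive limit. The variance of $a^T\Pi e$ is $\|a\|^2\|e\|^2/(n-1)$. By Bolthausen's (1984) bound, its Kolmogorov distance from the corresponding normal distribution is of order at most

$$n^{-1}\sum_{i,l}|a_ie_l|^3=O(\|a\|_\infty)\to0.$$

If instead $\|a\|\to0$, then $a^T\Pi e\to0$ in probability. Finally,

$$E(\|P\Pi e\|^2\mid Y)=\frac{p-1}{n-1}\|e\|^2, \tag{12}$$

so $\hat\sigma_j\to1$ in probability. The permutation distribution therefore converges to that of $N_\infty(G)$.

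**Step 4: the rejection probability.** Let $F_\infty$ be the distribution function of $N_\infty(G)$. It is log-concave (Borell, 1974), and it is positive on $(0,\infty)$ because centered balls have positive Gaussian measure. Since $\int\mathcal K(s,s)\,\nu(ds)>0$, we have $F_\infty(0)=0$ and $F_\infty<1$ everywhere. Thus $F_\infty$ is continuous and strictly increasing on $[0,\infty)$.

The inequality

$$\Big\{\sum_jc_j\mu(s_j)\Big\}^2\le C\sum_{j,l}c_jc_l\mathcal K(s_j,s_l)$$

follows by passing to the limit in the Cauchy–Schwarz inequality. It shows that $\mu$ lies in the Cameron–Martin space of $G$. Hence $N_\infty(G+\mu)$ has no atoms either.

Since $K\to\infty$, the $p$-value equals $1-F_\infty$ evaluated at the observed statistic, up to $o_P(1)$. It follows that

$$R(o)\to\Pr\{N_\infty(G+\mu)>F_\infty^{-1}(1-\alpha)\}.$$

The Gaussian processes defining $\beta(o)$ converge to the same limits on the scale $s$, so $\beta(o)$ has this limit too. When $\Delta=0$ the limit is $\alpha$. ∎

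### S4 Proof of Theorem 3

Put $S=\sum_ie_i\delta_i^k$ and $\Gamma=\sum_{i,l}M_{il}P_{il}^k$.

**Lemma 2.** *Under $H_0$, (A1) and (A2), for every design, $ES=\kappa_{k+1}\Gamma$ and $\operatorname{var}(S)\le C\Lambda$. Under (A3), $\Gamma\ge(1-\gamma)^2\Lambda$.*

*Proof.* The joint cumulant of $e_i$ and $m$ copies of $\delta_i$ is

$$\kappa_{m+1}\sum_lM_{il}P_{il}^m. \tag{13}$$

It vanishes for $m=0$ because the errors are centered, for $m=1$ because $MP=0$, and for $2\le m<k$ by (A2). The moment–cumulant formula now gives $ES=\kappa_{k+1}\Gamma$.

The covariance of $e_i\delta_i^k$ and $e_j\delta_j^k$ is a sum of products of cumulants. The sum runs over those partitions of the $2k+2$ factors that have at least one mixed block, meaning a block that meets both groups of factors. By (13), a partition contributes only if both $e_i$ and $e_j$ lie in mixed blocks.

Fix such a partition, and suppose that $m$ copies of $\delta_i$ lie in mixed blocks. The product $\alpha_i$ of the cumulants of the unmixed blocks in the first group satisfies $|\alpha_i|\le Ch_i^{(k-m)/2}$.

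After summing over $i$ and $j$, the contribution of the partition is a constant times an inner product of two tensors, one for each group. Each tensor has one index for each mixed block. The first tensor is obtained from

$$\sum_i\alpha_i\,M_i\otimes P_i^{\otimes m}$$

by keeping only the entries whose indices agree within each block. Here $M_i$ and $P_i$ denote the $i$th rows. Its squared norm is therefore at most

$$\sum_{i,j}M_{ij}\,\alpha_i\alpha_jP_{ij}^m\le\sum_i\alpha_i^2h_i^m\le C\Lambda .$$

The first inequality holds because $(\alpha_i\alpha_jP_{ij}^m)$ is positive semidefinite and $M$ is a projection. The second tensor satisfies the same bound. The number of partitions depends only on $k$, so $\operatorname{var}(S)\le C\Lambda$.

Finally, $\Gamma=\sum_i(h_i^k-\sum_lP_{il}^{k+1})$ and $\sum_{l\ne i}P_{il}^2=h_i(1-h_i)$. Under (A3), the $i$th summand of $\Gamma$ is therefore at least $h_i^k(1-h_i)(1-\gamma^{k-1})\ge(1-\gamma)^2h_i^k$. ∎

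*Part (a).* Sufficiency is Theorem 1. For necessity, suppose that $D_n\to0$ in probability. Put $a=M\delta^k/\sqrt\Lambda$. This is a function of $\hat Y$, and $E\|a\|^2\le C$.

Let $Z=a^T\epsilon=S/\sqrt\Lambda$ and $Z'=a^T\epsilon'$, where $\epsilon'$ is an independent copy of $\epsilon$. Conditioning on $\hat Y$ gives

$$d\{\mathcal L(Z),\mathcal L(Z')\}\le E\min\{2,\max(1,\|a\|)D_n\}\to0 .$$

Since $Z'$ has mean zero and bounded variance, $Z$ is tight. By Lemma 2, $\operatorname{var}(Z)\le C$, so $EZ$ is bounded. Both sequences are then uniformly integrable, and $EZ\to0$. But $|EZ|\ge|\kappa_{k+1}|(1-\gamma)^2\sqrt\Lambda$. Hence $\Lambda\to0$.

*Part (b).* Here $\hat Y=\delta$. By Lemma 2 there is $c>0$ such that $|S|\ge c\Lambda$ with probability tending to one. The numerator of the $F$ statistic is $S^2/\|M\delta^k\|^2$, and $\|M\delta^k\|^2=O_P(\Lambda)$. So the numerator tends to infinity in probability.

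The denominator is at most $\|e\|^2/(n-p-1)=O_P(1)$. The critical value stays bounded, because $n-p\ge(1-\gamma)n$. This proves (b).

*Part (c).* Jensen's inequality gives $\Lambda\ge n(p/n)^k\to\infty$. So again $|S|\ge c\Lambda$ with probability tending to one.

The variables $\delta_i/\sqrt{h_i}$ have a uniformly bounded exponential moment. Hence $\|\delta\|_\infty=O_P(\sqrt{p/n}\,\log n)$. Since $\sum_ie_i=0$, summation by parts gives

$$|S|=\sqrt n\,\hat\sigma\,\Big|\int_{-\|\delta\|_\infty}^{\|\delta\|_\infty}kt^{k-1}W(t)\,dt\Big|\le2\sqrt n\,\hat\sigma\,\|\delta\|_\infty^k\,T_S .$$

Therefore

$$\frac1{T_S}=O_P\Big\{\Big(\frac{n^{1-1/k}\log^2n}{p}\Big)^{k/2}\Big\}=o_P(1).$$

On the other hand, $n^{-1}\sum_ie_i^4=O_P(1)$, and (11) and (12) hold for every design. Since $p=o(n)$, they show that $\hat\sigma_j\to1$ in probability and, by Kolmogorov's criterion, that $T^j_S=O_P(1)$. The $p$-value therefore tends to zero in probability. ∎

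## References

Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376, 251–260.

Barndorff-Nielsen, O. and Cox, D. R. (1979). Edgeworth and saddle-point approximations with statistical applications. *J. R. Stat. Soc. B* 41, 279–312.

Blagus, R., Peterlin, J. and Stare, J. (2019). A permutation approach to goodness-of-fit testing in linear regression models. arXiv:1911.07522.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 379–386.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Brascamp, H. J. and Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* 20, 151–173.

Curtiss, J. H. (1942). A note on the theory of moment generating functions. *Ann. Math. Statist.* 13, 430–433.

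Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25, 631–650.

Geary, R. C. (1936). The distribution of "Student's" ratio for non-normal samples. *J. R. Stat. Soc. Suppl.* 3, 178–184.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* 9, 818–830.

Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

Lin, D. Y., Wei, L. J. and Ying, Z. (2002). Model-checking techniques based on cumulative residuals. *Biometrics* 58, 1–12.

Milliken, G. A. and Graybill, F. A. (1970). Extensions of the general linear hypothesis model. *J. Amer. Statist. Assoc.* 65, 797–807.

Peterlin, J. (2026). Exact conditional calibration of residual processes in linear mixed models. arXiv:2611.40832.

Ramsey, J. B. (1969). Tests for specification errors in classical linear least-squares regression analysis. *J. R. Stat. Soc. B* 31, 350–371.

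Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015, 9594–9617.

Scheffé, H. (1959). *The Analysis of Variance*. Wiley, New York.

Stute, W. and Zhu, L.-X. (2002). Model checks for generalized linear models. *Scand. J. Statist.* 29, 535–545.

Su, J. Q. and Wei, L. J. (1991). A lack-of-fit test for the mean function in a generalized linear model. *J. Amer. Statist. Assoc.* 86, 420–426.

Tan, F. and Zhu, L. (2019). Adaptive-to-model checking for regressions with diverging number of predictors. *Ann. Statist.* 47, 1960–1994.

Tang, Y. and Reid, N. (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics* 5, 232–242.

Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression $F$-test doubly robust? arXiv:2609.39905.
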